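# A Short Proof of the Local-Search 2-Approximation for 2-Correlation-Clustering on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman, Saunderson and Wirth proved that their local-search algorithm, PASTA-toss, is a 2-approximation for two-cluster correlation clustering on complete signed graphs. We give a shorter proof, based on one extremal choice: among all the clusterings that the algorithm visits, the one nearest to a fixed optimum has at most twice the optimal cost. The proof needs no switching theory and does not follow the course of any search.

A separate short argument shows that the factor 2 is not tight: on complete graphs, the same algorithm is a 9/5-approximation.

## 1 Introduction

In Two-Correlation-Clustering (2CC), pairs of items are marked as belonging together or apart, and the items must be split into two groups that contradict as few marks as possible. This paper concerns the analysis of a greedy algorithm for the case in which every pair is marked.

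### 1.1 The 2CC Problem

Throughout, $G=(V,E)$ is a complete graph on $n$ vertices, with a labelling $l:E\to\{-1,+1\}$. A *clustering* is a map $c:V\to\{-1,+1\}$, and it *violates* the edge $uv$ if $l(uv)\ne c(u)c(v)$. We write $\mathrm{cost}(c)$ for the number of violated edges, and $\mathrm{cost}^*$ for the least cost of any clustering.

### 1.2 Related Work

The problem has its origin in Harary's notion of balance for signed graphs [1], and it is NP-hard on complete graphs [2]. For such graphs, Bansal *et al.* [3] obtained a 3-approximation by letting a single vertex dictate the clustering. Giotis and Guruswami [4] found a polynomial-time approximation scheme, and Karpinski and Schudy [5] a linear-time one. Il'ev and Navrotskaya [6] apply local search to the version with a bounded number of clusters.

The closest work is that of Coleman *et al.* [7], who added local search to the algorithm of Bansal *et al.* and proved the factor 2. They first show that their algorithm is invariant under switching, so that the optimum may be assumed to have one cluster. They then follow the search from a vertex of least negative degree until it first moves away from the optimum. At that point they derive contradictory bounds on the "push" that one cluster exerts on a vertex. They leave open whether the factor 2 is tight.

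We retain their central observation: a move away from the optimum gains little, so when the greedy rule selects such a move, no move gains much. We also retain their comparison of the number of misplaced vertices with $2\,\mathrm{cost}^*/n$, which follows Bansal *et al.* Our simplification has two parts. An extremal choice replaces both the selection of a starting vertex and the tracking of its search. A count of the violated edges at each vertex replaces both the switching reduction and the push estimates. The counting facts themselves are standard (compare [5, Section 3]), and we prove all that we use.

### 1.3 Layout of the Paper

Section 2 recalls the algorithm, and Section 3 contains the whole proof of the 2-approximation. Section 4 is a supplement, not needed for that proof, which lowers the factor to 9/5.

## 2 The PASTA-toss Algorithm

To *toss* a vertex is to move it to the other cluster. Let $\lambda_u$ be the amount by which tossing $u$ would lower the current cost. The procedure LocalSearch is:

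> While some $\lambda_u$ is positive, toss a vertex with the largest $\lambda_u$, breaking ties arbitrarily.

Each toss lowers the cost by at least one, so there are at most $\binom n2$ tosses.

PASTA-toss [7] starts one search for each vertex $v$, from the clustering that satisfies a breadth-first-search tree rooted at $v$. In a complete graph this tree is the star at $v$, so the algorithm reads:

> For each $v\in V$, run LocalSearch from the clustering $s_v$ given by $s_v(u)=l(uv)\,s_v(v)$ for $u\neq v$. Output the cheapest of the $n$ results.

The sign $s_v(v)$ merely names the two clusters, so the analysis may choose it freely. Call a clustering *visited* if it occurs in one of the $n$ searches, including at the start or the end. The output costs no more than any visited clustering.

## 3 PASTA-toss is a 2-approximation

### 3.1 Counting Violated Edges

Let $d_c(u)$ be the number of edges at $u$ that $c$ violates. Tossing $u$ exchanges the violated and the satisfied edges at $u$, so

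$$\lambda_u=2d_c(u)-(n-1).\tag{1}$$

Thus LocalSearch tosses a vertex of largest $d_c$, and stops when $d_c(u)\le (n-1)/2$ for all $u$.

Fix an optimal clustering $c^*$ and write $d^*$ for $d_{c^*}$. No toss improves $c^*$, and every edge has two ends, so

$$d^*(u)\le\frac{n-1}{2}\ \text{ for all }u,\qquad\text{and}\qquad \sum_{u\in V}d^*(u)=2\,\mathrm{cost}^*.\tag{2}$$

For each $v$, choose $s_v(v)=c^*(v)$.

**Lemma 1** *The clustering $s_v$ differs from $c^*$ at exactly $d^*(v)$ vertices.*

*Proof.* For $u\ne v$ we have $s_v(u)=l(uv)c^*(v)$. This differs from $c^*(u)$ exactly when $c^*$ violates $uv$. □

**Lemma 2** *Let $Y$ be the set of vertices at which two clusterings $c$ and $c'$ differ. Then*

(a) $|d_c(u)-d_{c'}(u)|\le |Y|$ *for every $u\notin Y$;*

(b) $\mathrm{cost}(c)-\mathrm{cost}(c')=\sum_{y\in Y}\bigl(d_c(y)-d_{c'}(y)\bigr)$.

*Proof.* An edge is violated by exactly one of $c,c'$ if and only if it has exactly one end in $Y$. A vertex outside $Y$ meets $|Y|$ such edges, which gives (a). The sum in (b) counts each such edge once, with the appropriate sign, and all other edges contribute zero. □

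### 3.2 Proof of the 2-approximation

**Theorem 1 (Coleman, Saunderson and Wirth [7])** *On every complete signed graph, PASTA-toss outputs a clustering of cost at most $2\,\mathrm{cost}^*$.*

*Proof.* Among all visited clusterings, let $c$ be one that differs from $c^*$ at the fewest vertices. Let $Y$ be the set of these vertices, and $k=|Y|$. Every $s_u$ is visited, so Lemma 1 gives

$$d^*(u)\ge k\quad\text{for all }u.\tag{3}$$

We also have

$$d_c(u)\le \frac{n-1}{2}+k\quad\text{for all }u.\tag{4}$$

This is immediate if the search stops at $c$. Otherwise it tosses a vertex $w$ of largest $d_c$, and $w\notin Y$, or the next clustering would be nearer to $c^*$. Lemma 2(a) and (2) then give $d_c(w)\le d^*(w)+k\le (n-1)/2+k$.

Now subtract (3) from (4) and sum over $Y$. By Lemma 2(b),

$$\mathrm{cost}(c)-\mathrm{cost}^*=\sum_{y\in Y}\bigl(d_c(y)-d^*(y)\bigr)\le\frac{k(n-1)}{2}\le\frac12\sum_{u\in V}d^*(u)=\mathrm{cost}^*,$$

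where the second inequality is (3) again. The output costs no more than $c$. □

## 4 The Factor 2 is Not Tight

The proof above stops at the clustering nearest to $c^*$, although the search may go on improving. To measure its progress, we use the fact that one toss changes each other vertex's count by only one. A vertex that is initially worth tossing therefore remains so for a while, and the greedy rule must do at least as well as tossing it.

**Theorem 2** *On every complete signed graph with $n$ vertices, PASTA-toss outputs a clustering of cost at most*

$$\min\Bigl\{\tfrac95\,\mathrm{cost}^*,\ \ \mathrm{cost}^*+8\,(\mathrm{cost}^*/n)^2\Bigr\}.$$

*Proof.* Let $v$ minimise $d^*$, and now put $k=d^*(v)$, so that $kn\le 2\,\mathrm{cost}^*$ by (2). Let $c_t$ be the clustering after $t$ steps of the search from $c_0=s_v$, with the last clustering repeated once the search has stopped. By Lemma 1, $c_0$ differs from $c^*$ on a set $Y$ of size $k$. Write

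$$d=d_{c_0},\qquad S=\sum_{y\in Y}d(y),\qquad D=\mathrm{cost}(c_0)-\mathrm{cost}^*,\qquad \Delta=\mathrm{cost}(c_0)-\mathrm{cost}(c_k)\ge0 .$$

The output exceeds $\mathrm{cost}^*$ by at most $D-\Delta$.

We first bound $D=\sum_{y\in Y}(d(y)-d^*(y))$ from above. For $y\in Y$ we have $d^*(y)\ge k$. We also have $d^*(y)\ge n-k-d(y)$, since each of the $n-k$ edges from $y$ to $V\setminus Y$ is violated by $c_0$ or by $c^*$. Hence

$$D\le S-k^2\qquad\text{and}\qquad D\le 2S-k(n-k).\tag{5}$$

Next we bound $\Delta$ from below. List $Y$ as $y_0,\dots,y_{k-1}$ so that $y_t$ is not tossed in the first $t$ steps. Such a list can be built from the end: when $y_t$ is to be chosen, $t+1$ candidates remain and at most $t$ are forbidden. By Lemma 2(a), $d_{c_t}(y_t)\ge d(y_t)-t$. So, by (1) and the greedy rule,

$$\mathrm{cost}(c_t)-\mathrm{cost}(c_{t+1})\ge 2\bigl(d(y_t)-t\bigr)-(n-1).$$

This also holds if the search has stopped, since the right side is then at most zero. Summing over $0\le t<k$ gives

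$$\Delta\ge 2S-k(n+k-2).\tag{6}$$

Combining (6) with each of the bounds in (5) eliminates $S$:

$$D-\Delta\le D-\frac\Delta2\le\frac{k(n-k-2)}{2}\qquad\text{and}\qquad D-\Delta\le 2k(k-1).$$

The second inequality gives $D-\Delta\le 8(\mathrm{cost}^*/n)^2$. Averaging the two, with weights $4/5$ and $1/5$, gives

$$D-\Delta\le\tfrac25\,k(n-3)\le\tfrac45\,\mathrm{cost}^*.\qquad\square$$

A bound of the form $\mathrm{cost}^*+O((\mathrm{cost}^*/n)^2)$ also appears in the work of Giotis and Guruswami [4, Section 4.1 of the arXiv version]. There it arises on low-cost instances, from random sampling followed by one round of simultaneous tosses.

## 5 Conclusions

On complete graphs, the 2-approximation guarantee of PASTA-toss follows from two inequalities at the visited clustering nearest to an optimum. Accounting for the progress of a single search improves the guarantee to 9/5, and shows that the ratio tends to 1 when $\mathrm{cost}^*=o(n^2)$.

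### 5.1 Further Work

We do not claim that 9/5 is the exact worst-case ratio, and determining that ratio remains open. Both proofs rely on tossing a vertex of *largest* improvement. It would be interesting to know what can be guaranteed, from the same starting clusterings, if any improving toss is allowed.
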